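# Two Sharp Margin Thresholds for Learning Kernels from Alignment Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage kernel learning methods, including Implicit Kernel Learning (IKL), choose a shift-invariant kernel by its alignment with the labels and then fit a linear classifier on random features. We ask how far any such method can go when it knows the population alignment of every shift-invariant kernel, and one of these kernels separates the classes with margin $\gamma$. We find two sharp thresholds.

At $\gamma=3/5$, there are $d$ problems on $\{0,1,2,3\}^d$ with identical scores, each labeled by a different single coordinate. Any $o(d)$ features chosen from the scores have error $1/5-o(1)$ on one of them, which is no better than what one frequency guarantees. For bounded data and $\gamma>3/5$, the exact scores identify every coordinate that is independent noise.

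If the unlabeled distribution is also known, the threshold is $1/3$, with no restriction on that distribution. For every $\gamma>1/3$, the scores confine the labeling, up to error $\varepsilon$, to a list whose length depends only on $\gamma$ and $\varepsilon$. A dimension-free number of random features then suffices, and both statements fail at $\gamma=1/3$. The list bound holds for every family of normalized kernels closed under odd powers. The positive results are information-theoretic, and the list bound is exponential in a power of $1/\varepsilon$.

## 1 Introduction

The accuracy of a kernel method depends on its kernel, and many algorithms learn the kernel from data. For shift-invariant kernels this amounts to learning a distribution of frequencies. Wilson and Adams (2013) use a Gaussian mixture, and Sinha and Duchi (2016) reweight a pool of sampled frequencies. Li et al. (2019) propose *Implicit Kernel Learning* (IKL), in which a neural network generates the frequencies.

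For classification, IKL follows the two-stage approach. It first trains the sampler by kernel alignment (Cristianini et al., 2002). It then draws fresh frequencies and runs Random Kitchen Sinks (Rahimi and Recht, 2009). The analysis of Li et al. (2019) concerns how close the first stage comes to the population optimum of the alignment. Their experiments use a jointly trained two-layer network as the reference for the lowest error.

One may hope to close the gap to joint training with a larger sampler, a better regularizer or a better optimizer. At the population level, all of these work from the same information, the function that assigns to each kernel its alignment. We call its values the *scores*. Existing guarantees convert a high alignment into a low error (Cristianini et al., 2002; Cortes et al., 2012). They do not say whether the scores can locate good features when we only know that some kernel has a large margin. Kar (2013) raises the corresponding question for two-stage multiple kernel learning.

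In this paper, we allow the first stage to be an arbitrary function of the scores (Section 2). We first consider the scores alone (Section 3). At margin $3/5$ they can hide the only relevant coordinate among independent noise coordinates. For bounded data and any larger margin, they identify all such noise coordinates. We then give the first stage the unlabeled distribution as well (Section 4). A dimension-free number of features reaches any target error if and only if the promised margin exceeds $1/3$. Section 5 discusses what remains open, and all proofs are in the appendices.

## 2 Kernel Learning from Alignment Scores

A *problem* is a probability measure $\mu$ on a space $\mathcal X$ together with a measurable labeling $y:\mathcal X\to\{-1,1\}$. All kernels are normalized. That is, $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into the unit sphere of a separable real Hilbert space.

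**Definition (Margin and scores).** A problem has *margin* $\gamma>0$ in a family $\mathcal K$ if there are $k\in\mathcal K$ and a unit vector $w$ with
$$y(x)\langle w,\phi(x)\rangle\ge\gamma\quad\text{for $\mu$-almost every }x. \tag{1}$$
Its *scores* are the numbers
$$T_y(k)=\mathbb E_{x,x'\sim\mu}\big[y(x)y(x')k(x,x')\big],\qquad k\in\mathcal K .$$

We write $v(x)=y(x)\phi(x)$. By (1), every average of these unit vectors has norm at least $\gamma$, once a null set is discarded.

**Shift-Invariant Kernels.** Unless stated otherwise, $\mathcal X=\mathbb R^d$ and $\mathcal K$ is the family $\mathcal K_{\rm all}$ of continuous shift-invariant kernels. By Bochner's theorem these are the functions $k(x-x')=\mathbb E_{\omega\sim\mathbb P_k}\cos(\omega^\top(x-x'))$, with $\mathbb P_k$ a symmetric probability measure.

The sampler of Li et al. (2019) has the form $\mathrm{sign}(\nu)\circ\tilde h(|\nu|)$. With $\nu$ standard normal and $\tilde h$ unrestricted, it generates the subfamily $\mathcal K_\pm$ for which $\mathbb P_k$ is invariant under coordinate sign changes.

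Let $\rho=y\mu$ be the signed measure of the problem, $\check\rho$ its reflection, and $\hat\rho(\omega)=\int e^{\mathrm i\omega^\top x}d\rho(x)$. Then
$$T_y(k)=\mathbb E_{\omega\sim\mathbb P_k}V(\omega),\qquad V(\omega)=|\hat\rho(\omega)|^2. \tag{2}$$
Bullins et al. (2018) call $V$ the Fourier potential. Knowing the scores on $\mathcal K_{\rm all}$ is equivalent to knowing $V$, and to knowing $\rho*\check\rho$.

### 2.1 Two-Stage Rules

A *rule* receives the scores and returns a feature map $\Phi:\mathbb R^d\to\mathbb R^M$, possibly at random. The second stage is given the best linear classifier, so the error is
$$\mathrm{err}(\Phi)=\inf_{w\in\mathbb R^M}\mu\{x:\mathrm{sgn}\langle w,\Phi(x)\rangle\ne y(x)\},$$
where $\mathrm{sgn}(0)=1$. An intercept counts as one feature. Maximizing the population alignment over any class of samplers, with any data-independent penalty, is a rule. Our lower bounds allow arbitrary features, while our upper bounds use Fourier features only.

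Two standard facts serve as baselines.

**Lemma 1.** *Suppose that $k\in\mathcal K_{\rm all}$ attains margin $\gamma$.*

*(a) Some $\omega$ has $V(\omega)\ge\gamma^2$. For every such $\omega$, the features $(1,\cos\omega^\top x,\sin\omega^\top x)$ have error at most $(1-\gamma)/2$.*

*(b) The sines and cosines of $m$ independent frequencies from $\mathbb P_k$ have expected error at most $1/(m\gamma^2)$.*

A rule can always achieve (a). To use (b), it must first find a suitable kernel.

## 3 Random Kitchen Sinks with Scores Alone

We call coordinate $j$ *noise* if $x_j$ is independent of the pair formed by the remaining coordinates and the label. Discarding such coordinates is among the simplest things that a learned kernel can do.

### 3.1 A Lower Bound at Margin 3/5

**Theorem 2.** *For every $d\ge1$ and $0<\delta\le1$, there are problems $D_1,\dots,D_d$ on $\{0,1,2,3\}^d$ with the following properties.*

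1. *In $D_i$, the coordinates are independent, and $y=-1$ exactly when $x_i=1$.*
2. *Each $D_i$ has margin $3/5$ in $\mathcal K_\pm$.*
3. *Every kernel in $\mathcal K_{\rm all}$ has the same score on all $d$ problems.*
4. *Every feature map $\Phi$ of dimension $M\le d$ satisfies*
$$\frac1d\sum_{i=1}^d\mathrm{err}_{D_i}(\Phi)\ \ge\ \frac15-\frac\delta7-\frac3\delta\sqrt{\frac{2M\log(ed/M)}{d}} .$$

Let $M=o(d)$ and let $\delta$ tend to zero slowly. Then every rule has expected error at least $1/5-o(1)$ on some $D_i$. The constant is optimal, since Lemma 1(a) gives $1/5$ from a single frequency. Joint training can reach zero error on $D_i$ with one cosine and an intercept.

For $\delta=1$, the construction rests on the fact that
$$(8,\,2,\,1,\,1)\qquad\text{and}\qquad(2,\,-1,\,7,\,4)$$
have the same autocorrelation $(70,19,10,8)$. After normalization, the first sequence is the law of each noise coordinate, and the second is the signed law of the relevant coordinate. The scores cannot tell which coordinate carries the second one.

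**Balanced Classes.** Append a uniform bit $x_0$ and multiply the label by $(-1)^{x_0}$. Properties 2–4 remain true (Appendix B), and now $\mathbb Ey=0$. Each score then equals the unnormalized centered alignment, and also one quarter of the squared MMD between the classes. The lower bound therefore covers these objectives too.

### 3.2 Property of the Scores above Margin 3/5

The example uses a nonconstant labeling whose scores are proportional to those of a constant labeling of another distribution. This is impossible at any larger margin.

**Lemma 3.** *Suppose that both labels have positive probability and that $\rho*\check\rho$ is a nonnegative measure. Then no shift-invariant kernel attains a margin larger than $3/5$.*

The lemma extends to any number of relevant coordinates, with arbitrary dependence among them.

**Theorem 4.** *Suppose that $\mu$ has bounded support and that the problem has margin $\gamma>3/5$ in $\mathcal K_{\rm all}$. Then coordinate $j$ is noise if and only if there is a characteristic function $b$ of a probability measure on $\mathbb R$ such that*
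$$V(\omega)=V(\omega-\omega_je_j)\,b(\omega_j)\quad\text{for all }\omega\in\mathbb R^d. \tag{3}$$
*In particular, the exact scores on $\mathcal K_{\rm all}$ determine the set of noise coordinates.*

Consider the problems on $\{0,1,2,3\}^d$ in which all coordinates but one are noise. If a margin above $3/5$ is promised, a rule can find the remaining coordinate, and four real Fourier features of it give zero error. If only margin $3/5$ is promised, the best worst-case error with $4\le M=o(d)$ features tends to $1/5$.

For unrestricted problems we have a simple sufficient condition.

**Proposition 5.** *Suppose that two problems have the same scores and both have margin $\gamma>1/\sqrt2$ in $\mathcal K_{\rm all}$. A kernel that attains margin $\gamma$ on one attains margin $2\gamma^2-1$ on the other.*

In this range, a rule may pick any margin-$\gamma$ problem consistent with the scores and apply Lemma 1(b) to its kernel.

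**Comparison with Existing Works.** Ben-David et al. (2002), Yehudai and Shamir (2019) and Kamath et al. (2020) prove lower bounds for features chosen without knowledge of the target. Theorem 2 concerns features that are learned from the labels, and it ends with a counting argument of the kind used in that literature. Liu and Ruan (2024) show that maximizing a kernel dependence measure over subsets of variables can miss relevant ones. Here no use of the scores succeeds, and the margin at which this stops is determined.

We produce the two sequences by zero flipping, a classical device in phase retrieval and in the theory of homometric sets (Akutowicz, 1956; Walther, 1963; Rosenblatt and Seymour, 1982). The use of Hadamard's factorization for Theorem 4 also comes from phase retrieval. Proposition 5 treats the kernel as a classifier of pairs, a viewpoint due to Kumar et al. (2012).

## 4 Random Kitchen Sinks with Scores and Unlabeled Data

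In Theorem 2, the relevant coordinate has a different marginal from the others, so unlabeled data would reveal it. Practical methods do use unlabeled data, for instance to normalize the alignment or to set a bandwidth. We now let the rule know $\mu$ completely, while the labels still enter only through the scores.

The main result of this section holds on any probability space and needs one property of the kernel family.

**Assumption 1.** If $k\in\mathcal K$, then the pointwise power $k^r$ belongs to $\mathcal K$ for every odd $r\ge1$.

The assumption holds for $\mathcal K_{\rm all}$ and $\mathcal K_\pm$, because multiplying kernels convolves their spectral distributions. It holds for Gaussian kernels with an unrestricted learned metric. It is also preserved under composition with any set of learned embeddings. It need not hold for samplers of a fixed size.

### 4.1 Recovering the Labels above Margin 1/3

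**Theorem 6.** *For every $\gamma\in(1/3,1]$ there is $C=\exp\big(O(1/(\gamma-1/3))\big)$ with the following property. Let $0<\varepsilon\le1/2$ and $\tau=\varepsilon^C$, and let $\mathcal K$ satisfy Assumption 1. Let $y_1,\dots,y_N$ be labelings of the same space $(\mathcal X,\mu)$, each with margin $\gamma$ in $\mathcal K$. If*
$$\mu\{y_i\ne y_j\}\ge\varepsilon\qquad\text{and}\qquad\sup_{k\in\mathcal K}|T_{y_i}(k)-T_{y_j}(k)|\le\tau$$
*for all $i\ne j$, then $N<2e^{2/\tau}$.*

Each labeling may use its own kernel. The bound involves neither the dimension nor any measure of the complexity of $\mathcal K$.

The proof compares one labeling with a weighted average of the whole family. Since odd powers of its kernel have nearly equal scores on the two, the inner products $\langle v(x),v(x')\rangle$ have a nearly symmetric distribution, with pairs weighted by how often the labelings disagree on them. Suppose that a set of disputed points has a mean vector of squared norm $a$. The symmetry supplies another such set, with mean $\bar v$, and a point $x'$ with $\langle\bar v,v(x')\rangle$ at most about $-a$. The margin gives
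$$9\gamma^2\le\|2\bar v+v(x')\|^2=4\|\bar v\|^2+4\langle\bar v,v(x')\rangle+1 .$$
For $\gamma>1/3$, this forces $\|\bar v\|^2$ to exceed $a$ by a fixed amount. Repeating the step produces a mean of unit vectors with norm above one.

Theorem 6 leads to the following rule, where $\mathcal K$ is $\mathcal K_{\rm all}$ or $\mathcal K_\pm$.

> **Algorithm 1: Random Kitchen Sinks from scores and unlabeled data**
>
> **Input:** $\mu$, $\gamma>1/3$, $\varepsilon$, and estimates $\tilde T$ with $\sup_{k\in\mathcal K}|\tilde T(k)-T_y(k)|\le\tau/2$.
>
> **Stage 1.** Call a labeling a candidate if it has margin $\gamma$ and all its scores are within $\tau/2$ of $\tilde T$. Start with an empty list. While some candidate differs from each listed labeling on mass at least $\varepsilon$, add it, together with a kernel that attains its margin. Let $\bar k$ be the average of the listed kernels.
>
> **Stage 2.** Draw $m$ frequencies from $\mathbb P_{\bar k}$ and fit a linear classifier on their sines and cosines.

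**Corollary 7.** *Let $\mathcal K\in\{\mathcal K_{\rm all},\mathcal K_\pm\}$, and take $\gamma,\varepsilon,\tau$ as in Theorem 6. For every $d$ and every problem on $\mathbb R^d$ with margin $\gamma$ in $\mathcal K$, Algorithm 1 with $m\ge18e^{2/\tau}/\varepsilon$ returns features with $\mathbb E\,\mathrm{err}(\Phi)\le2\varepsilon$.*

### 4.2 Sharpness

**Proposition 8.** *For every $d\ge2$, there are a distribution $\mu$ on $\mathbb Z^d$ and $2^d$ labelings with margin $1/3$ in $\mathcal K_\pm$ and identical scores on $\mathcal K_{\rm all}$. Any two of them differ on mass at least $1/3$. If $M=o(d)$, every random feature map of dimension $M$ has expected error at least $1/3-o(1)$ on one of them.*

Thus neither Theorem 6 nor Corollary 7 extends to $\gamma=1/3$, for either family, with any bound that is independent of $d$.

**Comparison with Existing Works.** Bullins et al. (2018) approach the best margin at every $\gamma$ by maximizing alignment under a sequence of adaptively reweighted data distributions. Theorem 6 shows that above $1/3$, the scores of the original distribution, together with $\mu$, already carry enough information to reach any target error. Daniely and Feldman (2019) study learners whose label-dependent statistical queries are nonadaptive, and bound the number of queries. We allow infinitely many queries and restrict their form.

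For $\mathcal K_{\rm all}$, our question is a real-valued form of Pauli's problem, which asks to recover $\rho$ from $|\rho|$ and $|\hat\rho|$. That problem can have many solutions (Jaming, 1999; Corbett, 2006). We are not aware of an earlier bound on their number in terms of a margin. Proposition 8 combines the disjoint-translates device of that literature with the reflection used by Grover (1996).

## 5 Discussion

We determined two limits on what can be learned from alignment scores. With bounded data, the scores alone identify the independent noise coordinates exactly when the promised margin exceeds $3/5$. At $3/5$, no change to the sampler, the penalty or the optimizer of the population objective improves on a single frequency in the worst case, unless the number of features is proportional to the dimension. With the unlabeled distribution, dimension-free learning of arbitrary problems is possible exactly when the promised margin exceeds $1/3$.

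The lower bounds concern population scores. They therefore apply to every method that must succeed from any sufficiently accurate estimate of those scores. They do not cover a method that exploits the sampling fluctuations of the empirical objective, which can reveal the sample itself. Theorem 4 uses exact scores, and we do not claim that its test is stable. Algorithm 1 is not efficient, and we do not know whether polynomially many features in $1/\varepsilon$ suffice for every $\gamma>1/3$.

One threshold remains open. For scores alone and arbitrary problems, Theorem 2 and Proposition 5 place the critical margin for dimension-free learning in $[3/5,\,1/\sqrt2]$. We have not determined its value.

## A Proof of Lemma 1

(a) We have $T_y(k)=\|\mathbb Ev\|^2\ge\gamma^2$, so (2) gives an $\omega$ with $V(\omega)\ge\gamma^2$. For any such $\omega$, some phase $\theta$ satisfies $\mathbb E[y\cos(\omega^\top x-\theta)]\ge\gamma$. If $U$ is uniform on $[-1,1]$ and $|c|\le1$, then $\mathbb E\,\mathrm{sgn}(c-U)=c$. Hence, for some value of $U$, the classifier $\mathrm{sgn}(\cos(\omega^\top x-\theta)-U)$ has correlation at least $\gamma$ with $y$.

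(b) Use the feature map $\phi(x)=(\cos\omega^\top x,\sin\omega^\top x)\in L^2(\mathbb P_k;\mathbb R^2)$ and write $w=(w_1,w_2)$. The average of $w_1(\omega)\cos\omega^\top x+w_2(\omega)\sin\omega^\top x$ over the sampled frequencies has mean $\langle w,\phi(x)\rangle$ and variance at most $1/m$. Apply Chebyshev's inequality for each $x$ and integrate. ∎

## B Proof of Theorem 2

We first prove a counting lemma.

**Lemma 9.** *Let $\xi_1,\dots,\xi_d$ be independent centered random variables with $|\xi_i|\le B$. Let $\Phi$ be any random vector in $\mathbb R^M$ on the same probability space, where $M\le d$. For fixed $w_1,\dots,w_d\in\mathbb R^M$, put $h_i=\mathrm{sgn}\langle w_i,\Phi\rangle$. Then*
$$\frac1d\sum_i\mathbb E[h_i\xi_i]\le B\sqrt{\frac{2M\log(ed/M)}d}.$$

*Proof.* Homogeneous halfspaces in $\mathbb R^M$ have VC dimension $M$. By Sauer's lemma, applied to the points $w_1,\dots,w_d$, the vector $(h_i)_i$ lies in a fixed set $S\subset\{-1,1\}^d$ with $|S|\le(ed/M)^M$. For each $s\in S$, the sum $\sum_is_i\xi_i$ is subgaussian with variance proxy $dB^2$. Therefore $\mathbb E\max_{s\in S}\sum_is_i\xi_i\le B\sqrt{2d\log|S|}$. ∎

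**Construction.** Consider the polynomials
$$P(z)=(2+z)\big(4-(2-\delta)z+z^2\big)=8+2\delta z+\delta z^2+z^3,$$
$$Q(z)=(2+z)\big(1-(2-\delta)z+4z^2\big)=2-(3-2\delta)z+(6+\delta)z^2+4z^3 .$$
Their quadratic factors are reversals of each other, so $|P(z)|=|Q(z)|$ when $|z|=1$. Define measures on $\{0,1,2,3\}$ by
$$p=\frac{(8,\ 2\delta,\ \delta,\ 1)}{9+3\delta},\qquad \beta=\frac{(2,\ -(3-2\delta),\ 6+\delta,\ 4)}{15-\delta}.$$
Both $p$ and $|\beta|$ are probability measures. Put $g=(9+3\delta)/(15-\delta)<1$. Then $\beta$ has total mass $g$, and $|\hat\beta|=g|\hat p|$.

Let $D_i$ be the problem whose signed measure is the product of $\beta$ in coordinate $i$ and $p$ in every other coordinate. Property 1 is immediate. The potential of $D_i$ is $g^2\prod_j|\hat p(\omega_j)|^2$, which does not depend on $i$. This proves property 3.

**Margin.** Put $\theta=2\pi(x_i-1)/3$. The kernel $k(t)=\frac15+\frac45\cos(2\pi t_i/3)$ belongs to $\mathcal K_\pm$ and has feature map $\phi(x)=(1,2\cos\theta,2\sin\theta)/\sqrt5$. For $w=(1,-2,0)/\sqrt5$,
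$$\langle w,\phi(x)\rangle=\tfrac15-\tfrac45\cos\theta .$$
This equals $-3/5$ when $x_i=1$, and $3/5$ when $x_i\in\{0,2,3\}$. Property 2 follows.

**Error.** Under $p^{\otimes d}$, the variables $\xi_i=\beta(x_i)/p(x_i)-g$ are independent and centered. Their values are $g$ times $-3/4$, $-3/(2\delta)$, $6/\delta$ and $3$, so $|\xi_i|\le6/\delta$. Every classifier $h$ satisfies
$$\mathbb E_{D_i}[yh]=\mathbb E_{p^{\otimes d}}[h(g+\xi_i)]\le g+\mathbb E_{p^{\otimes d}}[h\xi_i]. \tag{4}$$
Its error is $(1-\mathbb E_{D_i}[yh])/2$, and
$$\frac{1-g}2=\frac15-\frac{9\delta}{5(15-\delta)}\ge\frac15-\frac\delta7 .$$
Choose any linear classifier $h_i$ on $\Phi$ for each $i$. Averaging (4) over $i$ and applying Lemma 9 proves property 4.

**Balanced version.** Multiplying the label by $(-1)^{x_0}$ multiplies every potential by the same factor $\sin^2(\omega_0/2)$. Multiplying the kernel by $\cos(\pi t_0)$ preserves the margin. Conditional on either value of $x_0$, the error argument applies with $\xi_i$ replaced by $(-1)^{x_0}\xi_i$. ∎

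## C Proof of Lemma 3

Let $k$ attain margin $\gamma$. Let $-a$ be the essential infimum of $k(x-x')$ over pairs with opposite labels. Fix $\eta>0$ and set $E=\{t:k(t)<-a+\eta\}$. Pairs with opposite labels have $x-x'\in E$ with positive probability. Since $(\rho*\check\rho)(E)\ge0$, so do pairs with equal labels.

By Fubini's theorem, we can choose $x_1,x_2$ with equal labels and $x_3$ with the other label, all satisfying (1), such that
$$k(x_1-x_2)<-a+\eta,\qquad k(x_1-x_3)\ge-a,\qquad k(x_2-x_3)\ge-a .$$
Write $v_l=v(x_l)$. Then $\langle v_1,v_2\rangle<-a+\eta$, while $\langle v_1,v_3\rangle\le a$ and $\langle v_2,v_3\rangle\le a$. Consequently
$$25\gamma^2\le\|2v_1+2v_2+v_3\|^2\le9+8(\eta-a)+8a=9+8\eta .$$
Letting $\eta\to0$ gives $\gamma\le3/5$. ∎

## D Proof of Theorem 4

If coordinate $j$ is noise with law $p$, then $\rho$ is a product with factor $p$, and (3) holds with $b=|\hat p|^2$.

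Conversely, assume (3). Write $x=(x',x_j)$ and
$$F(u,z)=\int e^{\mathrm i(u^\top x'+zx_j)}\,d\rho(x).$$
Since the support is bounded, $F$ is entire and has exponential type in $z$. We first show that $\rho$ is a product measure. This step is unnecessary when $d=1$.

**The zeros do not move.** For real arguments, $|F(u,z)|^2=|F(u,0)|^2b(z)$. Since $F\not\equiv0$, there is an open ball $U\subset\mathbb R^{d-1}$, centered at some $u_0$, on which $F(u,0)\ne0$. Put $G_u(z)=F(u,z)/F(u,0)$.

For $u\in U$, the entire function $G_u(z)\overline{G_u(\bar z)}$ equals $b$ on the real line. It is therefore independent of $u$, and it is not identically zero. So the zeros of all the $G_u$ lie in one discrete set. By the argument principle, the order of vanishing at each point of this set is continuous in $u$, and hence constant on $U$.

Thus $G_u$ and $G_{u_0}$ have exponential type, the same zeros, and the value $1$ at the origin. Hadamard's factorization theorem gives
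$$G_u(z)=e^{\mathrm i\lambda(u)z}\,G_{u_0}(z),\qquad u\in U, \tag{5}$$
where $\mathrm i\lambda(u)=G_u'(0)-G_{u_0}'(0)$.

**The exponential factor is trivial.** The last formula extends $\lambda$ holomorphically to a small complex polydisc around $u_0$ on which $F(u,0)\ne0$. Identity (5) persists there, and $\lambda(u_0)=0$.

Suppose that $\lambda\not\equiv0$. By the open mapping theorem, its imaginary part takes both signs. For complex $u$, the function $G_u$ is still bounded on the real line, because the support is bounded. Hence (5) forces $G_{u_0}$ to decay exponentially at both ends of the real line. It is the Fourier transform of a compactly supported complex measure, which must then have a real-analytic density and so be zero. This contradicts $G_{u_0}(0)=1$.

Therefore $F(u,z)=F(u,0)G_{u_0}(z)$ near $u_0$, and by analyticity everywhere. Uniqueness of Fourier transforms gives $\rho=\alpha\otimes\beta$, where $\alpha\ne0$ is the marginal of $\rho$ on $x'$. Since $\rho$ and $\alpha$ are real, so is $\beta$.

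**The last factor has one sign.** Rescale so that $|\alpha|$ and $|\beta|$ are probability measures. Then $\mu=|\alpha|\otimes|\beta|$ and $y(x)=y_1(x')y_2(x_j)$, where $y_1$ and $y_2$ are the signs of $\alpha$ and $\beta$. The function $|\hat\beta|^2$ is a positive multiple of $b$, so $\beta*\check\beta\ge0$.

Fix $x'$ such that (1) holds for $|\beta|$-almost every $x_j$. Restricting the kernel to this line shows that the one-dimensional problem $(|\beta|,y_2)$ has margin $\gamma>3/5$. By Lemma 3, $y_2$ is almost surely constant. Hence $x_j$ is independent of $(x',y)$. ∎

## E Proof of Proposition 5

Put $c=2\gamma^2-1>0$, and let $k$ attain margin $\gamma$ on the first problem. From $\|v(x)+v(x')\|\ge2\gamma$ we obtain
$$y(x)y(x')k(x-x')\ge c\quad\text{almost surely}. \tag{6}$$
So the measures that equal-label pairs and opposite-label pairs induce on $x-x'$ are mutually singular. They form the Jordan decomposition of $\rho*\check\rho$.

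The same reasoning applies to the second problem, with its own kernel. The two problems share $\rho*\check\rho$, so they share both measures, and (6) holds for $k$ on the second problem too. On that problem, $\langle v(x),\mathbb Ev\rangle\ge c$ almost surely and $0<\|\mathbb Ev\|\le1$. The unit vector in the direction of $\mathbb Ev$ attains margin $c$. ∎

## F Proof of Theorem 6

We first prove two lemmas. The first finds a spread-out distribution on labelings with small covariance. It plays the role of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and it uses an exponential tilt in the spirit of Eldan (2020). We extend the notation $T_f(k)$ to bounded real functions $f$ by the same formula.

**Lemma 10.** *Let $\mathcal Y$ be a finite set of at least $2e^{2/\tau}$ labelings. There is a distribution $\pi$ on $\mathcal Y$, with all weights at most $1/2$ and with mean $\bar y$, such that every normalized kernel satisfies*
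$$0\le\mathbb E_{z\sim\pi}T_z(k)-T_{\bar y}(k)\le\tau .$$

*Proof.* The labelings are unit vectors in $L^2(\mu)$. On their span, the function
$$u\mapsto\log\sum_{z\in\mathcal Y}e^{\langle u,z\rangle}-\frac\tau2\|u\|^2$$
tends to $-\infty$ at infinity, so it has a maximizer $u$. Let $\pi(z)\propto e^{\langle u,z\rangle}$.

The first-order condition is $\bar y=\tau u$. Thus $\|u\|\le1/\tau$ and $\pi(z)\le e^{2/\tau}/|\mathcal Y|\le1/2$. The second-order condition gives $\mathrm{Var}_\pi\langle z,f\rangle\le\tau\|f\|^2$ for $f$ in the span, and hence for every $f\in L^2(\mu)$. If $\phi_l$ are the coordinates of the feature map in an orthonormal basis, then
$$\mathbb E_\pi T_z(k)-T_{\bar y}(k)=\sum_l\mathrm{Var}_\pi\langle z,\phi_l\rangle\le\tau\sum_l\|\phi_l\|^2=\tau .\qquad∎$$

**Lemma 11.** *Let $n\ge1$ be an integer. Let $\Lambda$ be a nonnegative measure on $[-1,1]$ of mass at most $1$ whose odd moments are at most $4^{-n}$ in absolute value. For all $b\in\mathbb R$ and $0<\eta\le1$,*
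$$\Lambda\{t\ge b\}\le\Lambda\{t\le\eta-b\}+4e^{-n\eta^2/8}.$$

*Proof.* Let $q(t)$ be the probability that the average of $n$ independent signs of mean $t$ is at least $b-\eta/2$. It is a sum of some of the terms $\binom nl(\frac{1+t}2)^l(\frac{1-t}2)^{n-l}$. Hence it is a polynomial whose coefficients have absolute sum at most $2^n$.

Put $\zeta=e^{-n\eta^2/8}$. Hoeffding's inequality gives
$$\mathbf 1\{t\ge b\}\le q(t)+\zeta,\qquad q(-t)\le\mathbf 1\{t\le\eta-b\}+\zeta .$$
The polynomial $q(t)-q(-t)$ is odd, so its integral is at most $2^{n+1}4^{-n}\le2\zeta$. Integrating the two inequalities proves the claim. ∎

**Constants.** Set
$$\eta=\frac{9\gamma^2-1}{12},\qquad J=\lfloor1/\eta\rfloor+1,\qquad\kappa_0=\frac\varepsilon2,\qquad\kappa_{j+1}=\frac{\eta\kappa_j^5}{2000},$$
and let $n=\lceil8\eta^{-2}\log(4/\kappa_J)\rceil$. Then $4e^{-n\eta^2/8}\le\kappa_j$ for every $j\le J$.

We have $(\gamma-1/3)/2\le\eta\le2/3$ and $\kappa_J\ge(\eta\varepsilon/4000)^{5^J}$. Since $\varepsilon\le1/2$, there is $C=\exp(O(1/\eta))$, depending only on $\gamma$, for which $\tau=\varepsilon^C\le4^{-n}$.

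Suppose, for a contradiction, that $N\ge2e^{2/\tau}$. Apply Lemma 10 to $\mathcal Y=\{y_1,\dots,y_N\}$.

**Step 1: Choosing one labeling.** For $y\in\mathcal Y$, define
$$\sigma_y(x)=\Pr_{z\sim\pi}\{z(x)\ne y(x)\}=\frac{1-y(x)\bar y(x)}2 .$$
Fix $x$ and let $s=\Pr_{z\sim\pi}\{z(x)=1\}$. Then
$$\mathbb E_{y\sim\pi}(1-\sigma_y(x))^{-1/2}=\sqrt s+\sqrt{1-s}\le\sqrt2 .$$
We can therefore fix $y\in\mathcal Y$ such that $\sigma=\sigma_y$ satisfies $\int(1-\sigma)^{-1/2}d\mu\le\sqrt2$. Markov's inequality gives
$$\mu\{1-\sigma<\kappa^2/18\}\le\kappa/3\quad\text{for all }\kappa>0. \tag{7}$$
Since $\pi(y)\le1/2$ and every other labeling differs from $y$ on mass at least $\varepsilon$,
$$\int\sigma\,d\mu\ge\kappa_0. \tag{8}$$

**Step 2: Approximate symmetry.** Let $k\in\mathcal K$ attain margin $\gamma$ for $y$. Put $v=y\phi$ and $K(x,x')=\langle v(x),v(x')\rangle$. Let $\Lambda$ be the image under $K$ of the measure
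$$\sigma(x)\,(1-\sigma(x'))\,d\mu(x)\,d\mu(x').$$
For odd $r$ we have $y(x)y(x')k(x,x')^r=K(x,x')^r$. Using $\bar y=y(1-2\sigma)$ and the symmetry of $K$,
$$T_y(k^r)-T_{\bar y}(k^r)=\iint\big[1-(1-2\sigma(x))(1-2\sigma(x'))\big]K^r\,d\mu\,d\mu=4\int t^r\,d\Lambda(t).$$
By Assumption 1, $k^r\in\mathcal K$, so $|T_y(k^r)-\mathbb E_\pi T_z(k^r)|\le\tau$. Together with Lemma 10, this bounds the left side by $2\tau$ in absolute value. Hence Lemma 11 applies to $\Lambda$.

**Step 3: Increasing the norm.** For a set $B$ of positive measure, let $\bar v_B=\mu(B)^{-1}\int_Bv\,d\mu$. We prove the following for $j=0,\dots,J$.

> There is a set $A_j$ with $\int_{A_j}\sigma\,d\mu\ge\kappa_j$ such that $\|\bar v_B\|^2\ge j\eta$ for every $B\subset A_j$ of positive measure.

By (8), we can take $A_0=\mathcal X$. Given $A_j$ with $j<J$, let
$$B=\{x\in A_j:\ \sigma(x)\ge\kappa_j/3,\ \ 1-\sigma(x)\ge\kappa_j^2/18\}.$$
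The points violating the first condition contribute at most $\kappa_j/3$ to $\int_{A_j}\sigma\,d\mu$. By (7), so do those violating the second. Hence $\mu(B)\ge\kappa_j/3$.

The mean of $K$ over $B\times B$ is $\|\bar v_B\|^2\ge j\eta$. Thus $K-(j-1)\eta$ has mean at least $\eta$ there, and it never exceeds $2$. It is therefore nonnegative on at least an $\eta/2$ fraction of $B\times B$. This gives
$$\Lambda\{t\ge(j-1)\eta\}\ \ge\ \frac\eta2\cdot\frac{\kappa_j^2}9\cdot\frac{\kappa_j}3\cdot\frac{\kappa_j^2}{18}\ =\ \frac{\eta\kappa_j^5}{972}\ \ge\ 2\kappa_{j+1}.$$
By Lemma 11, $\Lambda\{t\le(2-j)\eta\}\ge\kappa_{j+1}$. Drop the factor $1-\sigma(x')\le1$ and apply Fubini's theorem. We obtain a point $x'$ satisfying (1) for which the set
$$A_{j+1}=\{x:K(x,x')\le(2-j)\eta\}$$
has $\int_{A_{j+1}}\sigma\,d\mu\ge\kappa_{j+1}$.

Let $B'\subset A_{j+1}$ have positive measure. Then $\langle\bar v_{B'},v(x')\rangle\le(2-j)\eta$, and the margin gives
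$$9\gamma^2\le\|2\bar v_{B'}+v(x')\|^2\le4\|\bar v_{B'}\|^2+4(2-j)\eta+1 .$$
Since $9\gamma^2-1=12\eta$, it follows that $\|\bar v_{B'}\|^2\ge(j+1)\eta$. This completes the induction.

Finally, $A_J$ has positive measure and $\|\bar v_{A_J}\|^2\ge J\eta>1$. This is impossible for an average of unit vectors, so $N<2e^{2/\tau}$. ∎

## G Proof of Corollary 7

Any two candidates have scores within $\tau$ of each other. By Theorem 6, Stage 1 stops with $N<2e^{2/\tau}$ labelings. The true labeling is a candidate, so it differs from some listed $y_l$ on mass less than $\varepsilon$.

The kernel $\bar k$ belongs to $\mathcal K$ and has feature map $(\phi_1,\dots,\phi_N)/\sqrt N$, where the $\phi_i$ are the feature maps of the listed kernels. It therefore attains margin $\gamma/\sqrt N$ for $y_l$. By Lemma 1(b), the expected error with respect to $y_l$ is at most $9N/m\le\varepsilon$. Passing to the true labeling adds at most $\varepsilon$. ∎

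## H Proof of Proposition 8

**Construction.** Define $p$ on $\mathbb Z$ by
$$p(n)=\frac14\left(\frac{\sin(\pi n/4)}{\pi n/4}\right)^2,\qquad p(0)=\frac14 .$$
Its Fourier transform is $2\pi$-periodic and equals $(1-2|\omega|/\pi)_+$ on $[-\pi,\pi]$. So $p$ is a probability measure that gives mass $1/2$ to the even integers, and $\hat p(\omega)\hat p(\omega+\pi)=0$ for all $\omega$. Let $W=p^{\otimes d}$.

Put $L=2^d$ and $Z=3-4/L$. For $s\in\{0,1\}^d$, let $\chi_s(x)=(-1)^{s^\top x}$ and
$$\rho_s=\frac WZ\Big(\sum_{u\in\{0,1\}^d}\chi_u-2\chi_s\Big).$$
The bracket equals $L-2$ on $2\mathbb Z^d$ and $-2\chi_s$ elsewhere. Each residue class modulo $2$ has $W$-mass $1/L$. Hence $\mu=|\rho_s|$ is a probability measure that does not depend on $s$. Let $y_s$ be the sign of the bracket. Two distinct labelings differ on $L/2$ nonzero residue classes, whose total $\mu$-mass is $1/Z>1/3$.

**Scores.** The transform $\hat\rho_s(\omega)$ is the sum over $u$ of $\pm\hat W(\omega+\pi u)/Z$, with a minus sign only for $u=s$. At each $\omega$, at most one term is nonzero. Thus $|\hat\rho_s|$ does not depend on $s$.

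**Margin.** We have $y_s=\frac2L\sum_u\chi_u-\chi_s=\sum_uc_u\chi_u$, where $\sum_u|c_u|=Z$. The kernel
$$k(t)=\frac1Z\sum_u|c_u|\prod_j\cos(\pi u_jt_j)$$
belongs to $\mathcal K_\pm$. On $\mathbb Z^d$ it has feature map $(\sqrt{|c_u|/Z}\,\chi_u)_u$. The unit vector $(\mathrm{sgn}(c_u)\sqrt{|c_u|/Z})_u$ attains margin $1/Z>1/3$.

**Error.** Since $\sum_u\chi_u$ is nonnegative with $W$-mean $1$, every classifier $h$ satisfies
$$\mathbb E_\mu[y_sh]\le\frac{1-2\,\mathbb E_W[h\chi_s]}Z .$$
Take $s=e_1,\dots,e_d$, and apply Lemma 9 under $W$ with $\xi_i=-\chi_{e_i}$. For any feature map of dimension $M\le d$, the average error over these $d$ labelings is at least
$$\frac12-\frac1{2Z}\left(1+2\sqrt{\frac{2M\log(ed/M)}d}\right).$$
This is $1/3-o(1)$ when $M=o(d)$. Taking the expectation over a random feature map completes the proof. ∎
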